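# The Efficiency of Nearest Neighbour Regression in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

In infinite dimensions, regression errors decay so slowly that discarding most of the sample changes neither the rate of convergence nor its leading constant. We therefore compare estimators by the number of observations they need. The task is to estimate a Hölder function of exponent at most one at a point, with a known law of the regressor and worst-case mean squared error as the risk. For regressors with rapidly varying small ball probabilities and a finite second moment, we find the minimax risk to second order and the efficiency of the best-tuned nearest neighbour estimator. For every infinite-dimensional centred Gaussian regressor in a separable Banach space, at every point of its support, this efficiency has lower limit exactly $2/\mathrm e$. If the small ball probabilities are of Gumbel type, then the limit exists, the optimal number of neighbours is explicit, and no estimator has positive efficiency for two Hölder exponents at once. We give criteria for Gumbel type that apply to any norm, and an example in which the limit does not exist.

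**Keywords:** Nearest neighbour rules, functional data, minimax lower bounds, relative efficiency, small ball probabilities.

**MSC2020:** Primary 62G08, secondary 62C20, 60G15.

## 1 Introduction

Suppose a laboratory predicts the fat content $Y$ of a food sample from its absorption spectrum $X$, by averaging over the $k$ most similar spectra among $n$ samples analysed earlier. Each analysis costs money, so the laboratory would like to know whether another method could reach the same accuracy with fewer samples. In finite dimensions, the rate of convergence and its leading constant answer this question. For curves they do not: an error asymptotic to $C(\log n)^{-s}$ has the same asymptotics after 99% of the data have been thrown away.

This effect is visible in the work of Koepernik [14], who bounds the error of nearest neighbour regression on metric spaces by small ball probabilities. For a Gaussian process of regularity $\beta$ in the supremum norm and a $\gamma$-Hölder regression function, his bound is minimised by $k_n$ of order $(\log n)^{1+\gamma\beta}$. Yet it keeps the same order for $k_n=n^s$ with any $s\in(0,1)$. He suggests looking for lower bounds that would shed light on the choice of $k_n$ [14, Remark 4.7].

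The order of the risk is well understood in many functional models. Rates for nearest neighbours are given in [2], minimax lower bounds in [6, 18, 19], and rates for very thin designs on the line in [11]. Chowdhury and Chaudhuri [7] observe that, in infinite dimensions, a well-tuned kernel estimator may have variance of smaller order than its squared bias. For the reason above, results on the order of the risk, or even on its leading constant, cannot tell how much of the sample an estimator wastes.

We prove a lower bound, valid for all estimators, that is sharp in its second term, and this is enough to compare sample sizes. The efficiency of the best-tuned nearest neighbour estimator turns out to be an explicit functional of the small ball probabilities. For infinite-dimensional Gaussian regressors, its lower limit is
$$2/\mathrm e=0.7357\ldots,$$
whatever the covariance, norm, point of the support, noise level and exponent $\gamma\le1$. So, asymptotically, no method saves more than a fraction $1-2/\mathrm e$ of the sample, and this bound is attained. For the exponential kernel considered in [14], the optimal $k_n$ at Cameron–Martin points is an explicit multiple of $(\log n)^{1+2\gamma\beta}$, with $\beta=1/2$. Both choices of $k_n$ mentioned above have efficiency zero. All of these statements concern the worst-case risk at a fixed point, and deterministic $k_n$.

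Several ingredients are classical. Our optimal weights are of the kind found by Sacks and Ylvisaker [22], and the least favourable pair of functions follows the hardest subproblem method of Donoho and Liu [10]. In finite dimensions that method leaves a constant factor between the upper and lower bounds, whereas here they agree to two terms. The number $2/\mathrm e$ also appears if one converts Samworth's comparison of weighted and unweighted nearest neighbour classifiers on $\mathbb R^d$ [23] into sample sizes and lets $d\to\infty$. We compare with all estimators under a fixed infinite-dimensional law, and the constant enters through Grünbaum's inequality [12]. Finally, Mas [18] proved that centred Gaussian small ball probabilities in Hilbert space are of Gumbel type. His proof uses exact asymptotics that are unavailable for general norms, and we replace them by a dilation argument.

Section 2 defines risk and efficiency. Section 3 states the results for metric spaces, and Section 4 those for Gaussian regressors. Section 5 contains the proofs.

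## 2 Preliminaries and Setup

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Let $X$ be a random element of a separable metric space $(E,\rho)$. Fix a point $x$ in its support $\mathrm S(X)$, and assume $\mathbb E[\rho(X,x)^2]<\infty$.

### 2.1 Minimax Risk

Fix $L,\sigma>0$ and $\gamma\in(0,1]$. Let $\mathcal P$ be the set of laws of $(X,Y)$, with the given law of $X$, for which $m(\cdot)=\mathbb E[Y\mid X=\cdot\,]$ satisfies
$$|m(y)-m(z)|\le L\rho(y,z)^\gamma,\qquad y,z\in E,$$
and $\mathbb V(Y\mid X)\le\sigma^2$. For an estimator $T$ based on $n$ independent copies $(X_i,Y_i)$, put
$$R_n(T):=\sup_{\mathcal P}\mathbb E\big[(T-m(x))^2\big],\qquad R_n^*:=\inf_T R_n(T).\tag{1}$$
Estimators may depend on $L,\gamma,\sigma$ and the law of $X$. The *efficiency* of $T$ is the fraction of the sample that is needed to match its risk:
$$\operatorname{eff}(T):=\frac1n\min\{j\in\mathbb N: R_j^*\le R_n(T)\}.\tag{2}$$

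### 2.2 Nearest Neighbour Estimation

Let $\widehat m_{n,k}$ be the average of the $Y_i$ over the $k$ points $X_i$ closest to $x$, with ties broken uniformly at random, and put $R_{n,k}:=R_n(\widehat m_{n,k})$. The *efficiency of the nearest neighbour method* is
$$e_n:=\frac{n}{\min\{n':\min_{k\le n'}R_{n',k}\le R_n^*\}}.\tag{3}$$
Thus the best-tuned nearest neighbour estimator needs $n/e_n$ observations to reach the minimax risk for $n$ observations.

### 2.3 Small Ball Probabilities

Let $p(\delta)=p_x(\delta):=\mathbb P(\rho(X,x)\le\delta)$, $p^{-1}(u):=\inf\{\delta\ge0:p(\delta)\ge u\}$ and $\varphi_x:=-\log p_x$. For $\delta>0$, define
$$P_1(\delta):=\int_0^\delta p,\quad P_2(\delta):=\int_0^\delta P_1,\quad a(\delta):=\frac{P_2(\delta)}{P_1(\delta)},\quad \theta(\delta):=\frac{2P_1(\delta-a(\delta))}{P_1(\delta)}.\tag{4}$$
Extended by zero, $P_1$ is convex on $\mathbb R$. Hence $P_2(\delta)\ge\int_{\delta-2a}^\delta P_1\ge2aP_1(\delta-a)$, which shows that $\theta\le1$.

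**Definition 2.1.** We call $X$ *infinite-dimensional at $x$* if $p(\lambda\delta)/p(\delta)\to0$ as $\delta\downarrow0$, for every $\lambda\in(0,1)$. We say that $X$ is *of Gumbel type at $x$* if there is a function $0<f(\delta)=o(\delta)$ with
$$p(\delta+sf(\delta))/p(\delta)\to\mathrm e^s\quad\text{as }\delta\downarrow0,\qquad s\in\mathbb R.\tag{5}$$

These properties are also known as rapid variation and $\Gamma$-variation. The second implies the first, which implies $p(0)=0$. By a theorem of de Haan [20, Proposition 1.9], Eq. (5) implies $f\sim P_1/p\sim a$. The convergence in Eq. (5) is locally uniform by monotonicity. Integrating it, we obtain, locally uniformly in $s$,
$$P_1\sim ap,\qquad \frac{p(\delta+sa(\delta))}{p(\delta)}\to\mathrm e^s,\qquad\frac{P_1(\delta+sa(\delta))}{P_1(\delta)}\to\mathrm e^s,\qquad a(\delta+sa(\delta))\sim a(\delta).\tag{6}$$

## 3 Main Results

Since $P_1(\delta)/\delta$ is non-decreasing, $\delta^{2\gamma-1}P_1(\delta)$ increases continuously from $0$ to $\infty$. We may therefore define $r_n\downarrow0$, $c_n$ and $A_n$ by
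$$\gamma L^2r_n^{2\gamma-1}P_1(r_n)=\frac{\sigma^2}{n},\qquad c_n:=Lr_n^\gamma,\qquad A_n:=\gamma c_n\frac{a(r_n)}{r_n}.\tag{7}$$

**Theorem 3.1.** *Suppose that $X$ is infinite-dimensional at $x$. Then $A_n=o(c_n)$, and*

*(i) $R_n^*=c_n^2-(2+o(1))\,c_nA_n$,*

*(ii) $e_n=\theta(r_n)+o(1)$.*

**Theorem 3.2.** *Suppose that $X$ is of Gumbel type at $x$, and put $k_n^*:=\frac12np(r_n)$. Then $e_n\to2/\mathrm e$. If $k_n/k_n^*\to\kappa\in[0,\infty]$, then*
$$\operatorname{eff}(\widehat m_{n,k_n})\to\frac2\kappa\,\mathrm e^{-1/\kappa},\tag{8}$$
*where the limit is read as $0$ for $\kappa\in\{0,\infty\}$. In particular, if $k_n$ minimises $R_{n,k}$, then $k_n\sim k_n^*$.*

The optimal $k_n$ depends on the smoothness. Adaptation to unknown smoothness is possible at the level of rates [6], but no procedure achieves it at the level of efficiency.

**Theorem 3.3.** *Suppose that $X$ is of Gumbel type at $x$. Let $\operatorname{eff}'$ denote efficiency with $(L,\gamma)$ replaced by $(L',\gamma')$, where $L'>0$ and $0<\gamma'<\gamma$. Then every sequence of estimators satisfies*
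$$\min\{\operatorname{eff}(T_n),\operatorname{eff}'(T_n)\}\to0.$$

## 4 Examples

In this section, $X$ is a centred Gaussian vector in a separable Banach space $(E,\|\cdot\|)$, and its Cameron–Martin space $\mathcal H$ has infinite dimension.

**Theorem 4.1.** *Let $x\in\mathrm S(X)$.*

*(i) $X$ is infinite-dimensional at $x$, and $\liminf_{n\to\infty}e_n=2/\mathrm e$.*

*(ii) If $\varphi_x(\delta)=O(\delta^{-\alpha})$ for some $\alpha>0$, then*
$$\frac1{\log M}\sum_{n\le M}\frac{|e_n-2/\mathrm e|}{n}\to0,\qquad M\to\infty.$$

By [14, Lemma 5.9], part (ii) applies to every infinite-dimensional process and every point covered by [14, Theorem 4.6]. To decide when the averaging can be removed, consider the condition
$$C^{-1}\delta^{-\alpha_1}\le\varphi_0(\delta)\le C\delta^{-\alpha_2}\quad\text{for some }C\text{ and all small }\delta,\tag{9}$$
where $0<\alpha_1\le\alpha_2$.

**Theorem 4.2.**

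*(i) If Eq. (9) holds with $\alpha_2<2\alpha_1$, then $X$ is of Gumbel type at every $x\in\mathcal H$.*

*(ii) If $\varphi_0(\delta)=\delta^{-\alpha+o(1)}$ for some $\alpha>0$, then $X$ is of Gumbel type at $\mathbb P^X$-almost every $x$.*

*(iii) Whenever $\alpha_2>2\alpha_1$, there is an $X$ satisfying Eq. (9) for which $\limsup_{n\to\infty}e_n=1$ at $x=0$.*

Parts (i) and (ii) need no asymptotic equivalent for $\varphi_0$. For instance, the estimates in [17, Section 5] suffice for fractional Brownian fields and the Brownian sheet on $[0,1]^d$, in the supremum norm and for any $d$.

**Corollary 4.3.**

*(i) If $\varphi_x(\delta)\sim C\delta^{-1/\beta}$ with $C,\beta>0$, then $X$ is of Gumbel type at $x$, and*
$$k_n^*\sim\frac{\sigma^2}{2\gamma\beta L^2C^{2\gamma\beta}}\,(\log n)^{1+2\gamma\beta}.\tag{10}$$
*For the kernel $\mathrm e^{-|t-s|/\ell}$ on $[0,1]$, the supremum norm and $x\in\mathcal H$, this holds with $\beta=1/2$ and $C=\pi^2/(4\ell)$.*

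*(ii) For the kernel $\mathrm e^{-(t-s)^2/(2\ell^2)}$ on $[0,1]$, the supremum norm and $x\in\mathcal H$, $X$ is of Gumbel type at $x$, and $\log k_n^*\asymp\sqrt{\log n\,\log\log n}$.*

**Remark 4.4.** In case (i), squared bias and variance balance at $k_n\asymp(\log n)^{2\gamma\beta}$. This is too small by a factor of order $\log n$, and so has efficiency zero. Moderate errors in the constant are less serious: by Eq. (8), twice the optimal number of neighbours has limiting efficiency $\mathrm e^{-1/2}\approx0.61$.

## 5 Proofs

Put $W:=L\rho(X,x)^\gamma$. Given $r>0$, write
$$c:=Lr^\gamma,\qquad A:=\gamma c\,a(r)/r,\qquad g(y):=(c-L\rho(y,x)^\gamma)_+,\qquad I_j:=\mathbb E[g(X)^j],$$
and abbreviate $g(X)$ to $g$. In the proofs of Theorems 3.1 and 3.2 we take $r=r_n$.

**Lemma 5.1.** *Suppose that $X$ is infinite-dimensional at $x$. As $r\downarrow0$, we have $A=o(c)$ and, for any $\widetilde A\sim A$,*
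$$I_1\sim\frac{\gamma cP_1(r)}r,\qquad I_2\sim2AI_1,\qquad 2\,\mathbb E[(g-\widetilde A)_+]=(\theta(r)+o(1))I_1.\tag{11}$$
*In particular, $\sigma^2/n\sim cI_1$ for $r=r_n$.*

*Proof.* Let $\eta:=(1-\rho(X,x)/r)_+$, so that $\mathbb E\eta=P_1(r)/r$ and $\mathbb E\eta^2=2P_2(r)/r^2$. For $\varepsilon\in(0,1/2)$ and $j\ge1$,
$$\frac{\mathbb E\eta^{j+1}}{\mathbb E\eta^j}\le2\varepsilon+\frac{p((1-2\varepsilon)r)}{\varepsilon^jp((1-\varepsilon)r)}\to2\varepsilon.$$
Hence $\mathbb E\eta^{j+1}=o(\mathbb E\eta^j)$, and in particular $a(r)=o(r)$.

We have $g=c(1-(1-\eta)^\gamma)$, so the binomial series gives $0\le g-\gamma c\eta\le c\eta^2$. This yields the first two relations. It also yields the third for $\widetilde A=A$, because $\mathbb E[(\gamma c\eta-A)_+]=\gamma cP_1(r-a(r))/r$. By Markov's inequality, replacing $A$ by $\widetilde A$ changes $\mathbb E[(g-A)_+]$ by at most $|A-\widetilde A|\,I_1/\min(A,\widetilde A)=o(I_1)$. □

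Let $\omega(u):=Lp^{-1}(u)^\gamma$ be the quantile function of $W$, and put $b(u):=u^{-1}\int_0^u\omega$. The function $b$ is non-decreasing and bounded, and $b(0+)=0$. For $u\in(0,1)$ and $y\in\mathbb R$,
$$u\,(y-b(u))\le\mathbb E[(y-W)_+],\qquad c-b(u)\le\sqrt{I_2/u}.\tag{12}$$
The first inequality is an equality if $y=\omega(u)$ or $u=\mathbb P(W<y)$. The second follows from the Cauchy–Schwarz inequality.

**Lemma 5.2.** *Let $\overline W_k$ be the average of $L\rho(X_i,x)^\gamma$ over the $k$ nearest neighbours. Then*
$$R_{n,k}=\mathbb E\big[\overline W_k^{\,2}\big]+\sigma^2/k.\tag{13}$$
*If $k\to\infty$ and $k/n\to0$, then for each fixed $\varepsilon\in(0,1)$,*
$$b\Big((1-\varepsilon)\frac kn\Big)^2+\frac{\sigma^2+o(1)}k\le R_{n,k}\le b\Big((1+\varepsilon)\frac kn\Big)^2+\frac{\sigma^2+o(1)}k.\tag{14}$$
*If $p(0)=0$, then $R_{n,k}\to0$ forces $k\to\infty$ and $k/n\to0$.*

*Proof.* Given the $X_i$ and the tie-breaking, the bias is at most $\overline W_k$ in absolute value and the variance is at most $\sigma^2/k$. Both bounds are attained by $m=L\rho(\cdot,x)^\gamma$ with independent $N(0,\sigma^2)$ noise. This proves Eq. (13).

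To compute the law of $\overline W_k$, we may write $L\rho(X_i,x)^\gamma=\omega(U_i)$ with independent uniform $U_i$. Given the $(k+1)$-st smallest value $U$, the $k$ smaller ones form an independent uniform sample from $(0,U)$. Therefore
$$0\le\mathbb E\big[\overline W_k^{\,2}\big]-\mathbb E[b(U)^2]\le\frac1k\,\mathbb E\Big[\frac1U\int_0^U\omega^2\Big]=o(1/k),$$
by bounded convergence. By Chernoff's bound, $\mathbb P(|nU/k-1|>\varepsilon)$ is exponentially small in $k$. Eq. (14) follows.

Finally, $R_{n,k}\to0$ forces $k\to\infty$ by Eq. (13). If $k\ge\lambda n$ for a fixed $\lambda>0$, then $\overline W_k\ge\omega(\lambda/4)/2>0$ with probability tending to one. □

**Lemma 5.3.** *Let $\mathbb P_\pm$ be the law of $n$ observations with $m=\pm g$ and independent $N(0,\sigma^2)$ noise. Put $\overline{\mathbb P}:=\frac12(\mathbb P_++\mathbb P_-)$ and $\tau:=\sigma^{-2}\sum_{i\le n}g(X_i)^2$. Then*
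$$R_n^*\ge c^2(1-\mathbb E\tau),$$
*and every estimator with $R_n(T)\le c^2$ satisfies $\overline{\mathbb E}[T^2]\le4c^2\,\mathbb E\tau$.*

*Proof.* Both models belong to $\mathcal P$, since $\rho^\gamma$ is a metric. Choose the sign $S$ uniformly at random. Its posterior mean is $\tanh\Lambda$, where $\Lambda:=\sigma^{-2}\sum_i g(X_i)Y_i$. Hence
$$R_n(T)\ge\overline{\mathbb E}[(T-cS)^2]=c^2\big(1-\overline{\mathbb E}[\tanh^2\Lambda]\big)+\overline{\mathbb E}[(T-c\tanh\Lambda)^2].$$
By symmetry, $\overline{\mathbb E}[\tanh^2\Lambda]=\overline{\mathbb E}[S\tanh\Lambda]=\mathbb E_+[\tanh\Lambda]$. Under $\mathbb P_+$ and given the $X_i$, $\Lambda$ has law $N(\tau,\tau)$. As $y-\tanh y$ is odd and increasing, it follows that $\mathbb E_+[\tanh\Lambda]\le\mathbb E_+\Lambda=\mathbb E\tau$. This proves the first claim. If $R_n(T)\le c^2$, then both $T-c\tanh\Lambda$ and $c\tanh\Lambda$ have second moment at most $c^2\mathbb E\tau$, which proves the second. □

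*Proof of Theorem 3.1.* (i) By Lemma 5.1, $\mathbb E\tau=nI_2/\sigma^2\sim2A/c$. Lemma 5.3 gives the lower bound.

For the upper bound, let $\widetilde m$ be the $\lceil n^{1/4}\rceil$-nearest neighbour estimator computed from the last $\lceil\sqrt n\rceil$ observations. Its risk tends to zero by Eq. (14). With $n_1:=n-\lceil\sqrt n\rceil$, put
$$T:=\widetilde m+\frac1{n_1I_1}\sum_{i\le n_1}g(X_i)(Y_i-\widetilde m).$$
Given $\widetilde m$, the mean of $T$ is $\mathbb E[g\,m(X)]/I_1$, which differs from $m(x)$ by at most $\mathbb E[gW]/I_1=c-I_2/I_1$. The conditional variance is at most
$$\frac{I_2}{n_1I_1^2}\Big(\sigma^2+\big(c+|\widetilde m-m(x)|\big)^2\Big).$$
By Lemma 5.1,
$$R_n(T)\le\big(c-(2+o(1))A\big)^2+(2+o(1))cA=c^2-(2+o(1))cA.$$

(ii) Passing to subsequences, we may assume that $\theta(r_n)\to\theta_0$.

First let $0<t<\theta_0$, and choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)t<\theta_0$. Put $u:=\mathbb P(W<c-A)\le p(r)$. By Eqs. (11) and (12),
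$$2u\,(c-A-b(u))=(\theta_0+o(1))I_1.$$
In particular, $nu$ is at least of order $nI_1/c\sim\sigma^2/c^2\to\infty$. We may thus apply Eq. (14) with $n':=\lceil n/t\rceil$ and $k:=\lfloor n'u/(1+\varepsilon)\rfloor$, and obtain
$$R_{n',k}\le c^2-2cA+(c-b(u))^2+\big((1+\varepsilon)t-\theta_0+o(1)\big)\frac{cI_1}u.$$
Here $(c-b(u))^2\le I_2/u=o(cI_1/u)$. The error $o(cA)$ in (i) is also $o(cI_1/u)$, because $Au\le I_1$. Hence $R_{n',k}\le R_n^*$ for large $n$, and $\liminf e_n\ge t$.

Conversely, suppose that $e_n\ge t>0$ along a subsequence. Then there are $n'\le n/t$ and $k$ with $R_{n',k}\le R_n^*=c^2-2c\widetilde A$, where $\widetilde A\sim A$. This risk tends to zero, so Eq. (14) applies. Put $u:=(1-\varepsilon)k/n'$. Since $b(u)^2\ge c^2-2c(c-b(u))$, we find
$$(1-\varepsilon+o(1))\,tI_1\le2u\,(c-\widetilde A-b(u))\le2\,\mathbb E[(g-\widetilde A)_+]=(\theta_0+o(1))I_1.$$
Letting $\varepsilon\downarrow0$ gives $t\le\theta_0$. □

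*Proof of Theorem 3.2.* By Eq. (6), $\theta(r_n)\to2/\mathrm e$, so $e_n\to2/\mathrm e$. Eqs. (6), (7) and (11) also give
$$k_n^*\sim\frac{\sigma^2}{2cA}\to\infty,\qquad I_2\sim2A^2p(r).\tag{15}$$
Fix $t>0$ and let $j:=\lfloor tn\rfloor$. By Eqs. (6) and (7), $r_j=r+(-\log t+o(1))a(r)$. Hence $c_j=c+(-\log t+o(1))A$ and $A_j\sim A$, and Theorem 3.1 yields
$$R_j^*=c^2+2cA\,(-\log t-1+o(1)).$$
As $R_j^*$ is non-increasing in $j$, it follows that for $z\in(-\infty,\infty]$,
$$\frac{R_{n,k_n}-c^2}{2cA}\to z\quad\Longrightarrow\quad\operatorname{eff}(\widehat m_{n,k_n})\to\mathrm e^{-1-z}.\tag{16}$$

If $u\sim\lambda p(r)$ with $\lambda\in(0,\infty)$, then $\delta:=p^{-1}(u)=r+(\log\lambda+o(1))a(r)$. By Eqs. (6) and (12), and Lemma 5.1 at radius $\delta$,
$$\omega(u)-b(u)=\frac{\mathbb E[(\omega(u)-W)_+]}u\sim\frac{\gamma L\delta^{\gamma-1}P_1(\delta)}u\sim A.$$
Thus $b(u)=c+(\log\lambda-1+o(1))A$. For $0<\kappa<\infty$, use this in Eq. (14) with $\lambda=(1\pm\varepsilon)\kappa/2$, and let $\varepsilon\downarrow0$. Together with Eq. (15), this gives $z=\log(\kappa/2)-1+1/\kappa$, which proves Eq. (8).

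It remains to show that $z=\infty$ at the endpoints. Let $\kappa=\infty$. The first term in Eq. (13) is non-decreasing in $k$, so comparison with $k=\lceil Mk_n^*\rceil$ shows that the lower limit in Eq. (16) is at least $\log(M/2)-1$, for every $M$.

Now let $\kappa_n:=k_n/k_n^*\to0$. Along subsequences on which $k_n$ is bounded, the risk does not tend to zero, so we may assume $k_n\to\infty$. Eq. (14) with $\varepsilon=1/2$, and Eqs. (12) and (15), then give
$$R_{n,k_n}-c^2\ge cA\,(\kappa_n^{-1}-6\kappa_n^{-1/2})$$
for large $n$, so again $z=\infty$.

A minimiser of the risk maximises the efficiency, and the limit in Eq. (8) has its unique maximum at $\kappa=1$. The last assertion follows by passing to subsequences. □

The next proof is in the spirit of the constrained risk inequality of Brown and Low [5].

*Proof of Theorem 3.3.* Suppose that both efficiencies exceed $t>0$ along a subsequence. Put $j:=\lfloor tn\rfloor$ and $r:=r_j$, and mark the corresponding objects for $(L',\gamma')$ with a prime. By Theorem 3.1, for large $n$,
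$$R_n(T_n)\le c^2,\qquad R_n'(T_n)\le c'^2-c'A'.$$
The first bound and Lemma 5.3 give $\overline{\mathbb E}[T_n^2]=O(cA)$. Averaging the squared error over $\mathbb P'_\pm$, we get from the second that $\mathbb E'_+T_n-\mathbb E'_-T_n\ge A'$.

With respect to the Gaussian model with $m=0$, the density of $\overline{\mathbb P}$ is $\mathrm e^{-\tau/2}\cosh\Lambda\ge\mathrm e^{-\tau/2}$, and that of $\mathbb P'_+-\mathbb P'_-$ is $2\mathrm e^{-\tau'/2}\sinh\Lambda'$. In that model, $\Lambda'$ has conditional law $N(0,\tau')$. The Cauchy–Schwarz inequality gives
$$A'^2\le4\,\overline{\mathbb E}[T_n^2]\;\mathbb E\big[\mathrm e^{\tau/2}\sinh\tau'\big]\le4\,\overline{\mathbb E}[T_n^2]\;\mathbb E\big[\tau'\mathrm e^{\tau+\tau'}\big].$$
The variable $G:=(g^2+g'^2)/\sigma^2$ tends to zero uniformly, and $n\mathbb EG\to0$. Hence
$$\mathbb E\big[\tau'\mathrm e^{\tau+\tau'}\big]=n\sigma^{-2}\,\mathbb E[g'^2\mathrm e^G]\,\big(\mathbb E\mathrm e^G\big)^{n-1}=O(A'/c').$$
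We conclude that $c'A'=O(cA)$. By Eq. (15), this means $p(r)=O(p(r'))$. By Eq. (6), $r'\ge r-Ma(r)$ for some constant $M$, and so
$$r^{2\gamma'-1}P_1(r)=O\big(r'^{\,2\gamma'-1}P_1(r')\big)=O(1/j)=O\big(r^{2\gamma-1}P_1(r)\big).$$
This is impossible, since $\gamma'<\gamma$ and $r\to0$. □

From now on, $X$ is Gaussian as in Section 4. We use the Cameron–Martin formula and the log-concavity of Gaussian measures [3]. The latter implies that $\log p$ is concave, and hence continuous, on $(0,\infty)$.

*Proof of Theorem 4.1.* (i) For any $M$, Riesz's lemma provides $h_1,\dots,h_M\in\mathcal H$ with $\|h_i\|=3$ and $\|h_i-h_j\|>2$ for $i\ne j$. For either choice of sign, the closed balls of radius $r$ around $x\pm rh_i$, $i\le M$, are disjoint and lie within distance $4r$ of $x$. By the Cameron–Martin formula and $\cosh\ge1$,
$$2p(4r)\ge\sum_{i\le M}\big(p_{x+rh_i}(r)+p_{x-rh_i}(r)\big)\ge2p(r)\sum_{i\le M}\mathrm e^{-r^2\|h_i\|_{\mathcal H}^2/2}.$$
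Hence $p(4r)/p(r)\to\infty$. For $\lambda\in(0,1)$, concavity gives
$$\log\frac{p(r)}{p(\lambda r)}\ge\frac{1-\lambda}3\log\frac{p(4r)}{p(r)}\to\infty,$$
so $X$ is infinite-dimensional at $x$.

By Prékopa's theorem, the integrals $P_1$ and $P_2$ of the log-concave function $p$ are log-concave. Thus $\psi:=\log P_1$ is concave, and the derivative $a'=1-pP_2/P_1^2=1-a\psi'$ lies in $[0,1]$. We claim that
$$2/\mathrm e\le\theta(r)\le(2/\mathrm e)\,\mathrm e^{a'(r)}.\tag{17}$$
The upper bound is the tangent inequality $\psi(r-a(r))\le\psi(r)-a(r)\psi'(r)$. The lower bound is the one-dimensional Grünbaum inequality, whose standard proof we recall. Let $Z$ have distribution function $F:=P_1/P_1(r)$ on $[0,r]$. Then $\mathbb EZ=r-a(r)$ and $F(Z)$ is uniform, so Jensen's inequality gives $\log F(\mathbb EZ)\ge\mathbb E\log F(Z)=-1$.

Put $\Delta_n:=\psi(r_n)-\psi(r_{n+1})$. Since $P_1(\delta)/\delta$ is non-decreasing, $0\le\log(r_n/r_{n+1})\le\Delta_n$. By Eq. (7),
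$$\Delta_n+(2\gamma-1)\log(r_n/r_{n+1})=\log(1+1/n),$$
so $\Delta_n\asymp1/n$. As $pP_2$ is increasing, $1-a'(r_n)\ge(1-a'(r))\mathrm e^{-2\Delta_n}$ for $r\in[r_{n+1},r_n]$. Therefore
$$a'(r_n)\le\min_{[r_{n+1},r_n]}a'+2\Delta_n.\tag{18}$$
Since $a(r)=o(r)$, we have $\liminf_{r\downarrow0}a'(r)=0$. Eqs. (17) and (18) and Theorem 3.1 now prove (i).

(ii) By Eq. (18) and $\psi'\le1/a$,
$$\sum_{n<M}\Delta_na'(r_n)\le\int_{r_M}^{r_1}a'\psi'+O(1)\le\log\frac1{a(r_M)}+O(1).$$
Put $H:=\psi(r)-\psi(r/2)$, so that $\log2\le H\le\log4+\varphi_x(r/4)$. Bounding $\psi$ below by its chord on $[r/2,r]$ gives
$$a(r)\ge\frac r{2H}(1-\mathrm e^{-H})\ge\frac r{4H}.$$
By assumption, therefore, $\log(1/a(r_M))=O(\log(1/r_M))$. This is $o(\log M)$ by Eq. (7), because $p$ vanishes faster than any power. Eq. (17) and Theorem 3.1 finish the proof. □

Let $D(\delta)$ be the least $D$ for which $X$ has the law of an almost surely convergent series $\sum_j\xi_jw_j$ with $\mathbb E\|\sum_{j>D}\xi_jw_j\|\le\delta$. Here $w_j\in E$, and the $\xi_j$ are independent standard normal variables. Such series also converge in $L^2$. We need the following published results.

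* **(F1)** Let $\nu$ be a probability measure on $\mathbb R^M$ with mean $z$ and a log-concave density with respect to the standard Gaussian measure $\mu$. Then $\mathbb V_\nu(F)\le\mathbb E_\nu|\nabla F|^2$ for smooth $F$ [4], and $\mathbb E_\nu F(\xi-z)\le\mathbb E_\mu F(\xi)$ for convex $F$ [13].
* **(F2)** The function $t\mapsto\varphi_0(\mathrm e^{-t})$ is convex. This is proved in [8] for symmetric convex sets in finite dimensions, and passes to balls as decreasing limits of cylinders.
* **(F3)** If $\varphi_0(\delta)=O(\delta^{-\alpha})$, then for each $D\ge2$ there is a series as above whose tail has mean norm $O(D^{-1/\alpha}\log D)$ [16]; see also [17, Section 3]. In particular, $D(\delta)\le\delta^{-\alpha+o(1)}$.
* **(F4)** For $x\in\mathcal H$, $p_x(\delta)/p_0(\delta)\to\mathrm e^{-\|x\|_{\mathcal H}^2/2}$ [17, Theorem 3.1].
* **(F5)** For almost every $x$, $\varphi_0(\delta)\le\varphi_x(\delta)\le(2+o(1))\varphi_0(\delta/2)$ [9, Remark 2.2].

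Put $N=N(r):=r\,(\log p)'(r+)$. Concavity gives
$$p(r(1+y))\le p(r)\,\mathrm e^{Ny},\qquad y>-1.\tag{19}$$
Taking $y=3$ shows that $N\to\infty$ as $r\downarrow0$.

**Proposition 5.4.** *Suppose there is $0<\varepsilon=\varepsilon(r)\to0$ such that $D(\varepsilon r)=o(N^2)$ and, unless $x=0$, also $\varphi_x(\varepsilon r)=o(N^2)$. Then Eq. (5) holds with $f(r)=r/N(r)$.*

*Proof.* We construct an affine map that acts almost like a dilation about $x$ on most of the ball, and has an almost constant Gaussian Jacobian there.

Choose a series realising $D:=D(\varepsilon r)$. Let $\mu$ be the law of $(\xi_j)$ on $\mathbb R^{\mathbb N}$, and write $J\xi:=\sum_j\xi_jw_j$ on the linear space where this converges. Let $\nu$ be $\mu$ conditioned on the convex set $\Omega_r:=\{\|J\xi-x\|\le r\}$, and let $z$ be the coordinatewise mean of $\nu$.

The series converges in $L^1(\nu)$, so $Jz=\mathbb E_\nu J\xi$ and $\|Jz-x\|\le r$. For finitely supported $y$, Jensen's inequality gives $\mathrm e^{\langle y,z\rangle}\le\mathrm e^{|y|^2/2}/p(r)$, where $|\cdot|$ is the $\ell^2$-norm. Taking truncations of $z$ for $y$, we get $|z|^2\le2\varphi_x(r)$.

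The same construction at radius $\varepsilon r$ gives $h\in\ell^2$ with $\|Jh-x\|\le\varepsilon r$ and $|h|^2\le2\varphi_x(\varepsilon r)$. If $x=0$, then $z=h=0$ by symmetry. In either case,
$$B:=D+|z|^2+|h|^2=o(N^2).$$

Let $\Pi$ be the projection onto the first $D$ coordinates, and put
$$y_0:=(I-\Pi)z-h,\qquad V(\xi):=\Pi\xi+y_0,\qquad Q(\xi):=D-|\Pi\xi|^2-\langle\xi,y_0\rangle.$$
The series $\langle\xi,y_0\rangle$ converges almost surely and in $L^2(\mu)$. Since $\Omega_r$ is convex and $\mu$ is log-concave, the finite-dimensional marginals of $\nu$ satisfy the hypothesis of (F1). As $\nu\le\mu/p(r)$, we can apply (F1) to partial sums and pass to the limit. This gives $\mathbb E_\nu|\Pi(\xi-z)|^2\le D$, and then
$$\mathbb E_\nu|V|^2=O(B),\qquad\mathbb V_\nu(Q)\le\mathbb E_\nu|2\Pi\xi+y_0|^2=O(B).$$
Moreover,
$$JV-(J\xi-x)=(x-Jh)-J(I-\Pi)(\xi-z),$$
and by (F1) this vector has mean norm at most $2\varepsilon r$ under $\nu$. By Markov's inequality, there are Borel sets $\Omega_r'\subset\Omega_r$ with $\nu(\Omega_r')\to1$ on which, uniformly,
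$$|V|=o(N),\qquad Q=\mathbb E_\nu Q+o(N),\qquad\|JV-(J\xi-x)\|=o(r).$$

Fix $s\in\mathbb R$, and put $t:=s/N$ and $\Phi(\xi):=\xi+tV(\xi)$. On $\Omega_r'$,
$$\|J\Phi(\xi)-x\|\le(1+t)r+o(r/N).$$
The map $\Phi$ scales $D$ coordinates by $1+t$ and translates by $ty_0\in\ell^2$. A change of variables and the Cameron–Martin formula give
$$\mu(\Phi(\Omega_r'))=\int_{\Omega_r'}(1+t)^D\mathrm e^{-t\langle\xi,V\rangle-t^2|V|^2/2}\,\mathrm d\mu=p(r)\exp\Big(s\,\frac{\mathbb E_\nu Q}N+o(1)\Big),$$
where we used $t^2D\to0$. Together with Eq. (19), this shows that
$$\exp\Big(s\,\frac{\mathbb E_\nu Q}N+o(1)\Big)\le\frac{p\big(r+(s+o(1))r/N\big)}{p(r)}\le\mathrm e^{s+o(1)}.$$
Taking $s=1$ and $s=-1$ yields $\mathbb E_\nu Q/N\to1$. Hence the middle term tends to $\mathrm e^s$ for every $s$, and monotonicity of $p$ allows us to remove the $o(1)$ from its argument. □

*Proof of Theorem 4.2.* In (i) and (ii) we take $\varepsilon:=1/\log(1/r)$.

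(i) At $x=0$, (F2) implies
$$N(r)\ge\frac{\varphi_0(r)-\varphi_0(1)}{\log(1/r)}.\tag{20}$$
So $N^2\ge r^{-2\alpha_1+o(1)}$, while $D(\varepsilon r)\le r^{-\alpha_2+o(1)}$ by (F3). Proposition 5.4 applies at $0$, and (F4) transfers Eq. (5) to every $x\in\mathcal H$.

(ii) By (F5), $\varphi_x(\delta)=\delta^{-\alpha+o(1)}$ for almost every $x$. For such $x$ and any $\eta\in(0,1)$, concavity gives
$$N(r)\ge r^\eta\big(\varphi_x(r)-\varphi_x(r^{1-\eta})\big)=r^{\eta-\alpha+o(1)}.$$
Also $D(\varepsilon r)+\varphi_x(\varepsilon r)\le r^{-\alpha+o(1)}$ by (F3). Choose $\eta<\alpha/2$ and apply Proposition 5.4.

(iii) We add blocks whose norms are so concentrated that $p$ almost has jumps. Let $G_0:=(i^{-1/\alpha_1}\xi_i)_{i\ge1}\in c_0$. Comparison with an integral shows that
$$-\log\mathbb P(\|G_0\|_\infty\le\delta)=-\sum_i\log\mathbb P(|\xi_1|\le\delta i^{1/\alpha_1})\asymp\delta^{-\alpha_1}.$$
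For $j\ge1$, put $\delta_j:=2^{-j!}$ and $M_j:=\lceil\delta_j^{-\alpha_2}\rceil$. Let $G_j$ have law $N(0,\delta_j^2I/M_j)$ on Euclidean $\mathbb R^{M_j}$, with all blocks independent. Take $X:=(G_0,G_1,\dots)$ in the $c_0$-sum of these spaces, so that $\|X\|$ is the largest block norm. Then $p=p_0$ is the product of the log-concave functions $q_j(\delta):=\mathbb P(\|G_j\|\le\delta)$.

For $j\ge1$, Markov's inequality and scaling give
$$-\log q_j(\delta)\le\begin{cases}2\delta_j^2/\delta^2,&\delta\ge2\delta_j,\\ 1+M_j\log(2\delta_j/\delta),&\delta<2\delta_j.\end{cases}$$
The $\delta_j$ are distinct powers of two, so these bounds sum to $O(\delta^{-\alpha_2})$. This proves Eq. (9).

Put $\widetilde p_j:=p/q_j$. Since $M_{j-1}=\delta_j^{-o(1)}$, the same bounds give $-\log\widetilde p_j(\delta_j/2)=O(\delta_j^{-\alpha_1})$. By log-concavity,
$$0\le\log\frac{\widetilde p_j(\delta_j(1+y))}{\widetilde p_j(\delta_j)}=O(y\,\delta_j^{-\alpha_1}),\qquad y\ge0.$$
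Choose $\zeta\in(\alpha_1,\alpha_2/2)$ and put $y_j:=\delta_j^\zeta$, so that $y_j\delta_j^{-\alpha_1}\to0$ and $M_jy_j^2\to\infty$. Consider
$$F_j(s):=p(\delta_j(1+sy_j))/\widetilde p_j(\delta_j).$$
On $(0,3]$, these functions are uniformly bounded, and they tend to $1$ by Chebyshev's inequality. For $s<0$, Chernoff's bound for the chi-squared distribution gives $F_j(s)\le\exp(-M_jy_j^2s^2/4)$. Integrating, we obtain at $\delta=\delta_j(1+sy_j)$, uniformly in $s\in[0,3]$,
$$P_1(\delta)=(s+o(1))\,\delta_jy_j\,\widetilde p_j(\delta_j),\qquad P_2(\delta)=(s^2/2+o(1))\,(\delta_jy_j)^2\,\widetilde p_j(\delta_j).$$
Hence $\theta(\delta)\to1$ uniformly for $s\in[1,3]$. Across this range, $\delta^{2\gamma-1}P_1(\delta)$ grows by a factor $3+o(1)$, so the range contains some $r_n$ for all large $j$. Theorem 3.1 and $\theta\le1$ give $\limsup e_n=1$. □

*Proof of Corollary 4.3.* For regressors of Gumbel type, Eq. (15) reads
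$$\tfrac12np(r_n)=k_n^*\sim\frac{\sigma^2}{2\gamma L^2r_n^{2\gamma}}\cdot\frac{r_n}{a(r_n)}.\tag{21}$$

(i) Since $\varphi_x$ is convex, its asymptotics may be differentiated, which gives $-\varphi_x'(\delta+)\sim(C/\beta)\delta^{-1-1/\beta}$. Integrating this yields Eq. (5) with $f(\delta)=\beta\delta/\varphi_x(\delta)$. Taking logarithms in Eq. (21) then shows that $\varphi_x(r_n)\sim\log n$. So $r_n\sim(C/\log n)^\beta$ and $r_n/a(r_n)\sim(\log n)/\beta$, and Eq. (10) follows. For the exponential kernel, $\varphi_0(\delta)\sim\pi^2/(4\ell\delta^2)$ by [15], and (F4) applies.

(ii) Write $\lambda:=\log(1/r)$. By [1], $\varphi_0(r)\asymp\lambda^2/\log\lambda$. This order does not depend on $\ell$, by stationarity and the Gaussian correlation inequality [21]. The expansion
$$X_t=\mathrm e^{-t^2/(2\ell^2)}\sum_{j\ge0}\xi_j\frac{(t/\ell)^j}{\sqrt{j!}}$$
shows that $D(r^2)=O(\lambda)$. By Eq. (20), $N(r)$ is at least of order $\lambda/\log\lambda$ at $x=0$. Proposition 5.4 with $\varepsilon=r$, and (F4), give Gumbel type at every $x\in\mathcal H$, with $r/a(r)\sim N(r)\le2\varphi_0(r/2)$. By Eq. (21), $\log k_n^*\sim2\gamma\log(1/r_n)$ and $\varphi_0(r_n)\sim\log n$. Hence $\log k_n^*\asymp\sqrt{\log n\,\log\log n}$. □
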